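# Covering DNA fragments by contigs: matching approximation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum $k$-Contig Problem asks to arrange $n$ strings into as few chains as possible, with consecutive strings overlapping in at least $k$ characters. Ferreira, de Souza and Wakabayashi proved that it is $\mathcal{NP}$-hard for every $k$, using an unbounded alphabet. For strings of length at most $L$, where $L>k$, let $\Phi=n(L-k)/L$. We give a polynomial algorithm that uses at most $2\,\mathrm{opt}+9\Phi$ contigs. We also show that, for an absolute constant $c>0$, it is $\mathcal{NP}$-hard to decide whether one contig suffices or more than $c\Phi$ are needed. This holds for all efficiently computable, polynomially bounded $k$ and $L$ with $L\ge k+2$ and $\Phi\ge n^{\varepsilon}$, for any fixed $\varepsilon>0$. A binary alphabet suffices if, in addition, $L\ge16\log_2 n$. In this range the best polynomial-time approximation ratio is therefore $\Theta(\Phi)$, unless $\mathcal P=\mathcal{NP}$.

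**Key words:** *Fragment Assembly, Overlap Graphs, Approximation Algorithms, Hardness of Approximation.*

## 1 Introduction

Let $\mathcal C$ be a set of $n$ distinct strings over an alphabet $\Sigma$. A string $s$ *overlaps* a string $t$ *by* $\ell$ if the suffix of $s$ of length $\ell$ is a prefix of $t$. When each string of a sequence overlaps the next by at least $k$, gluing the strings along these overlaps gives a *$k$-contig*. The *Minimum $k$-Contig Problem* (MkCP) asks for the fewest $k$-contigs that cover $\mathcal C$, no string being used twice. A formal definition is given in Section 2. In DNA sequencing the strings are fragments of a molecule, and $k$ is the shortest overlap accepted as evidence that two fragments are neighbours.

**Example 1.1:** The strings ACGT, GTTA, TACC, CCAC form the single 2-contig ACGTTACCAC. None of them overlaps another by 3, so four 3-contigs are needed.

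The problem was introduced by Ferreira, de Souza and Wakabayashi, whose main theorem [FSW02, Theorem 3.2] states that its decision version is $\mathcal{NP}$-complete for each $k\geq 1$. Their alphabet grows with $n$, and they point out that their proof does not settle the case of a fixed alphabet. Braga and Meidanis [BM02] showed that every directed graph is an overlap graph, and that the strings can be recoded in binary (see also [CMMR15]). For small $k$, this transfers hardness results on Hamiltonian paths in graphs of bounded degree, including gap versions, to binary strings.

In these constructions the length $L$ of the strings exceeds $k$ by a constant fraction of $L$. At the other extreme, strings of length $k+1$ are the arcs of a de Bruijn graph, and the problem is solved in polynomial time by Eulerian trails [P89], [SA23]. The role of string length in the $\mathcal{NP}$-hardness of other assembly models was studied by Gallant, Maier and Storer [GMS80] and by Nagarajan and Pop [NP09]. We know of no earlier approximation bounds for MkCP in terms of $k$ and $L$.

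We show that what happens between the two extremes is governed by

$$\Phi:=\frac{nd}{L},\qquad\text{where } d:=L-k .$$

Logarithms are to base 2. Our results are the following.

- Over any alphabet, and for any strings of length at most $L$ with $L>k$, a solution with at most $2\,\mathrm{opt}+9\Phi$ contigs can be found in polynomial time (Theorem 4.4).
- Let $k$ and $L$ be efficiently computable, polynomially bounded functions of $n$, with $L\ge k+2$ and $\Phi\ge n^\varepsilon$. Then it is $\mathcal{NP}$-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}>c\Phi$. Binary strings suffice if $L\ge16\log n$. Under randomized reductions they also suffice if $k\ge\log n+3\log L+13$ (Theorem 3.7).

Thus hardness begins one character beyond the Eulerian case, even over two letters. For binary strings with $k=\lceil16\log n\rceil$ and $L=k+2$, the best ratio is $\Theta(n/\log n)$ unless $\mathcal P=\mathcal{NP}$. The algorithm and the results for binary strings extend, with other constants in the algorithm, to DNA strings with reverse complements.

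## 2 The graph model

We take the graph formulation of [FSW02] as the definition of the problem. The directed graph $G_k(\mathcal C)$ has node set $\mathcal C$. It has an arc $(s,t)$ whenever $s\neq t$ and $s$ overlaps $t$ by some $\ell\ge k$. A string that is a proper substring of another one is a *Steiner node*, and the remaining strings are *terminals*.

A *cover* is a family of node-disjoint directed paths containing all terminals, where a single node counts as a path. We write $\mathrm{opt}$ for the least number of paths in a cover. Our hard instances consist of distinct strings of equal length, so they have no Steiner nodes.

For a string $s$ over $\{\mathrm{A,C,G,T}\}$, the *reverse complement* $\bar s$ is $s$ read backwards, with A and T interchanged and C and G interchanged. In the problem $\mathrm{MkCP}^r$ each $s\in\mathcal C$ gives a pair of nodes $s,\bar s$. We assume that no two strings of $\mathcal C$ give the same pair. Arcs and terminals are defined as above, except that there are no arcs inside a pair. A cover must use exactly one node of each terminal pair and at most one node of each Steiner pair. The optimum is denoted by $\mathrm{opt}^r$. Every path $s_1,\dots,s_h$ has a *mirror* path $\bar s_h,\dots,\bar s_1$.

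## 3 Hardness of approximating MkCP

We go from a formula to a graph, from the graph to strings over a large alphabet, and finally to binary strings. The main ingredient is a gadget with twelve nodes that can be realized by strings only two characters longer than $k$.

### 3.1 From formulas to graphs

Call a CNF formula *sparse* if each clause has two or three literals, on distinct variables, and each literal occurs at most twice. The following lemma is standard.

**Lemma 3.1** *There is a constant $\delta>0$ for which it is $\mathcal{NP}$-hard to distinguish satisfiable sparse formulas from sparse formulas in which every assignment violates at least a fraction $\delta$ of the clauses.*

**Proof.** Feige [F98, Proposition 2.1.2] proves this statement, with some constant $\delta_0>0$, for formulas in which each clause has three distinct variables and each variable occurs five times.

Take such a formula with $m$ clauses. Replace the occurrences of each variable by five copies $v_1,\dots,v_5$, and add the clauses $\neg v_i\vee v_{i+1}$, with indices modulo 5. The new formula is sparse and has $4m$ clauses. It is satisfiable if the old one is.

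Given an assignment that violates $j$ new clauses, give each old variable the value of its first copy. A variable whose copies disagree violates one of its added clauses, so at most $5j$ old clauses are violated. Hence $\delta=\delta_0/20$ works. □

Let $\varphi$ be a sparse formula with $M$ clauses. We build a directed graph $H$ from junctions and wires. A *junction* consists of nodes called *entrances* and *exits*, and of some arcs from entrances to exits. A *wire* is a directed path with at least three nodes that goes from an exit of one junction to an entrance of a different junction, and whose inner nodes are new. Every node will lie on exactly one wire. The lengths of the wires are chosen later.

The idea of encoding a formula by switches that must join cycles into a single one also appears in Kärkkäinen, Piątkowski and Puglisi [KPP16].

- **Step 1.** For each variable, create a junction with entrances $x_a,x_{ab}$ and exits $y_b,y_{ab}$, where $a,b\in\{0,1\}$. Its arcs are
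$$(x_{ab},y_{ab}),\qquad (x_a,y_{ab}),\qquad (x_{ab},y_b).$$
The arc $(x_{ab},y_{ab})$ is called the *port* $ab$. Ignoring directions, the junction is the cycle
$$x_0,\ y_{00},\ x_{00},\ y_0,\ x_{10},\ y_{10},\ x_1,\ y_{11},\ x_{11},\ y_1,\ x_{01},\ y_{01}.$$
It therefore has exactly two perfect matchings. The ports in the first, called *true*, are $01$ and $10$. The ports in the second, called *false*, are $00$ and $11$. Give the positive occurrences of the variable distinct ports among $00,11$, and the negative occurrences distinct ports among $01,10$. The port of an occurrence then belongs to the matching exactly when the literal is false.

- **Step 2.** For each clause, order its ports cyclically and add a wire from the head of each port to the tail of the next. These ports and wires form a directed cycle, the *ring* of the clause.

- **Step 3.** The exits and entrances not yet on a wire are equal in number. Call them $u_1,\dots,u_t$ and $v_1,\dots,v_t$, and note that $t\ge2$. Create junctions $X_1,\dots,X_t$, called *crossings*. Each has entrances 0 and 1, exits 0 and 1, and all four arcs from entrances to exits. For each $i$, add wires from $u_i$ to entrance 0 of $X_i$, from exit 0 of $X_i$ to $v_i$, and from exit 1 of $X_i$ to entrance 1 of $X_{i+1}$, with indices modulo $t$.

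If there are $\nu\le3M$ variables, then $t\le6\nu$. The number of wires is $6\nu+2t\le54M$.

An *extension* of $H$ is a graph obtained from $H$ by adding arcs, possibly none, each of which joins two entrances or two exits of the same junction.

**Lemma 3.2** *Let $G$ be an extension of $H$.*

*(i) If $\varphi$ is satisfiable, then $G$ has a Hamiltonian cycle.*

*(ii) If $p$ disjoint paths contain all nodes of $G$, then some assignment violates at most $16p$ clauses.*

**Proof.** (i) Take all wires, and at the variable junctions take the matchings given by a satisfying assignment. At each crossing, match entrance $j$ to exit $j$. This partitions the nodes into directed cycles. One of them, $Z$, is formed by the wires between consecutive crossings.

A cycle that avoids the crossings uses only wires of Step 2. It then avoids the nodes $x_a$ and $y_b$, so all its junction arcs are ports. It is therefore the ring of a clause whose literals are all false, which is impossible. Thus every cycle meets a crossing.

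Now consider the crossings one at a time. If the two arcs chosen at a crossing lie on different cycles, replace them by the other two arcs. This merges the two cycles. At the end, the four nodes of every crossing lie on the cycle that contains the nodes of $Z$. Hence only one cycle remains.

(ii) Call a junction *intact* if none of its wires contains the first or last node of one of the paths. At most $4p$ junctions are not intact.

An inner node of a wire has exactly one entering and one leaving arc in $G$. So the paths use all arcs of the wires at an intact junction. Each entrance of such a junction has a successor on its path. That successor is not another entrance, since each entrance is already preceded by a node of its own wire. Hence the paths induce a perfect matching from the entrances to the exits.

Give each intact variable the value of this matching, and give the other variables arbitrary values. If a clause with only intact variables were violated, the paths would use every arc of its ring, which is a cycle. So every violated clause contains a variable that is not intact. Each variable occurs at most four times, and the bound follows. □

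### 3.2 From graphs to strings

**Lemma 3.3** *Let $k\ge1$ and $d=L-k\ge2$, and suppose that every wire has at least $4L/d$ nodes. In time polynomial in $L$ and the size of $H$, one can assign distinct strings $s_u$ of length $L$ to the nodes $u$ of $H$ so that their graph $G_k$ is an extension of $H$. None of the strings overlaps another by more than $k+1$.*

**Proof.** Each junction $J$ receives its own letters, each with an integer *coordinate*.

- The *core* $K$ is a word of $k-1$ distinct letters, with coordinates $1,\dots,k-1$.
- For each binary word $\tau$ of length 1, 2 or 3 there are two *tag letters* $\lambda(\tau)$ and $\rho(\tau)$, with coordinates $1-|\tau|$ and $k-1+|\tau|$. The *bit* of these letters is the last digit of $\tau$.

For a *tag* $\tau=\tau_1\tau_2\tau_3$, put
$$\Lambda(\tau)=\lambda(\tau_1\tau_2\tau_3)\,\lambda(\tau_1\tau_2)\,\lambda(\tau_1),\qquad R(\tau)=\rho(\tau_1)\,\rho(\tau_1\tau_2)\,\rho(\tau_1\tau_2\tau_3).$$
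Each entrance and exit gets an *end word*, and with it a tag, as follows.

| entrance | end word | exit | end word |
|---|---|---|---|
| $x_{ab}$ | $\Lambda(ab0)\,K\,\rho(b)$ | $y_{ab}$ | $\lambda(a)\,K\,R(ba0)$ |
| $x_a$ | $\Lambda(a01)\,K$ | $y_b$ | $K\,R(b01)$ |
| entrance $j$ of a crossing | $\Lambda(0j0)\,K$ | exit $j$ of a crossing | $\lambda(0)\,K\,R(j00)$ |

The coordinates in an end word are consecutive. Call an entrance *protruding* if its end word finishes at coordinate $k$, rather than $k-1$. Call an exit *protruding* if its end word starts at coordinate 0, rather than 1. The table shows the following property.

> $(*)$ The entrances of a junction have distinct tags, and the tags of two protruding entrances differ within their first two digits. The same holds for the exits.

Consider a wire with $N$ nodes, from an exit with end word $Y$ to an entrance with end word $X$. Its *wire word* is $W=YPX$, where $P$ consists of distinct new letters, called *private*, and $|W|=L+(N-1)d$. End words have length at most $k+3$, and $(N-1)d\ge3L\ge2k+6$. Hence $|P|\ge L$.

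The nodes of the wire receive, in order, the substrings of $W$ of length $L$ that start at positions $1,\,1+d,\dots,1+(N-1)d$. No letter is repeated in $W$, and no string contains letters of two junctions.

Extend the coordinates of a junction along the words of its wires. The string $j$ steps before an entrance finishes at $k-jd$ if the entrance is protruding, and at $k-1-jd$ otherwise. The string $j$ steps after an exit starts at $jd$ if the exit is protruding, and at $1+jd$ otherwise.

Suppose that $u\ne v$ and that $s_u$ overlaps $s_v$ by $\ell\ge k$. Let $z$ be the common word.

If $u$ and $v$ lie on the same wire, then $v$ is $j\ge1$ steps after $u$ and $\ell=L-jd$. So $j=1$ and $\ell=k$. These overlaps give exactly the arcs of the wire.

If they lie on different wires, then $z$ has no private letter. So its letters belong to a single junction $J$, and their coordinates form an interval $[f,g]\subseteq[-2,k+2]$. The string $s_v$ starts at $f$, and $s_u$ finishes at $g$. There are three cases.

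**Case 1.** *The wire of $v$ enters $J$.*

If $v$ is $j$ steps before the entrance, then
$$-2\le f\le k-jd-L+1=1-(j+1)d.$$
Since $d\geq2$, we get $j=0$. Thus $v$ is an entrance, $f\in\{-2,-1\}$ and $g\le k$. Strings on wires leaving $J$ finish at coordinate $L-1\ge k+1$ or later, so the wire of $u$ also enters $J$.

If $f=-2$, the first letter of $z$ shows that the two entrances have the same tag, contrary to $(*)$. So $f=-1$. This forces $d=2$, and it forces $v$ to be protruding. The first letter of $z$ now shows that the two tags agree in their first two digits. By $(*)$, the entrance on the wire of $u$ is not protruding. If $u$ is $j'$ steps before it, then $\ell=g+2=k+1-2j'$, so $j'=0$. Hence $u$ and $v$ are both entrances of $J$, and $\ell=k+1$.

**Case 2.** *The wire of $u$ leaves $J$.*

The argument of Case 1 used only the coordinates and $(*)$. It applies after the reflection $i\mapsto k-i$, which interchanges the roles of entrances and exits. Hence $u$ and $v$ are both exits of $J$, and $\ell=k+1$.

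**Case 3.** *The wire of $u$ enters $J$ and the wire of $v$ leaves $J$.*

Let $u$ be $j$ steps before the entrance, and let $v$ be $j'$ steps after the exit. Then $k\le\ell\le k+1-(j+j')d$. So $u$ is an entrance and $v$ is an exit, and we can read the overlaps from the table.

At a variable junction, the overlaps of length at least $k$ are exactly
$$\lambda(a)K\rho(b)\ \text{ for }(x_{ab},y_{ab}),\qquad \lambda(a)K\ \text{ for }(x_a,y_{ab}),\qquad K\rho(b)\ \text{ for }(x_{ab},y_b).$$
The pair $(x_a,y_b)$ shares only $K$, which is one letter too short. At a crossing, all four pairs overlap in $\lambda(0)K$. So this case gives exactly the arcs of the junctions.

In every case $\ell\le k+1<L$. In particular, the strings are distinct. □

**Example:** Let $L=k+2$, and write each tag letter as its bit. The strings of a variable junction are
$$x_{ab}=baKb,\qquad x_a=10aK,\qquad y_{ab}=aKba,\qquad y_b=Kb01 .$$
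The arcs added to $H$ at this junction are $(x_a,x_{a0})$ and $(y_{0b},y_b)$.

### 3.3 Binary strings

From now on $n$ is the number of nodes of $H$, and $r=\lceil\log(nL)\rceil$. Running times are measured in terms of $n$ and $L$.

Replacing letters by blocks would multiply $d$ by the block length. When $k$ is large we therefore replace each letter by a single bit.

Call the core letters and private letters *plain*. There are at most $nL$ of them. A *coding* is a map $h$ from letters to $\{0,1\}$ that sends each tag letter to its bit. A *window* is a substring of length $k$ of some $s_u$. A coding is *separating* if any two windows with the same image have, at some position, the same plain letter.

**Lemma 3.4** *If $h$ is separating, then the strings $h(s_u)$ are distinct and have the same graph $G_k$ as the strings $s_u$.*

**Proof.** Let $z,z'$ be substrings of the strings $s_u$ with the same length $\ell\ge k$ and with $h(z)=h(z')$. It suffices to show that $z=z'$. They have the same plain letter at some position. If this letter is private, then $z$ and $z'$ occupy the same place in the same wire word, and we are done.

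Otherwise the letter lies in the core of a junction $J$. Then $z$ and $z'$ occupy the same interval of coordinates of $J$, and this interval meets the core. They agree on the core. A tag letter is determined by its own bit and the bits of the tag letters between it and the core. So they also agree at the coordinates $-2,-1,0,k,k+1,k+2$ that lie in the interval.

If the interval contains $-3$, then both words lie on wires entering $J$ with the same tag. By $(*)$ these wires coincide, and $z=z'$. The same argument applies if it contains $k+3$. If it contains neither, all letters have already been compared. □

We shall use the algorithmic local lemma of Moser and Tardos [MT10] in the following form. Suppose that finitely many events are determined by independent random bits, that each has probability at most $p$, and that each shares bits with at most $D$ of the events, itself included. If $D\geq2$ and $epD\le1$, then repeatedly resampling the bits of an event that occurs produces an assignment avoiding all events. The expected number of resamplings is at most the number of events.

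**Lemma 3.5** *For the strings of Lemma 3.3, a separating coding can be found*

*(i) in polynomial time, if $k\ge3r+6$;*

*(ii) in expected polynomial time, if $k\ge\log n+3\log L+13$.*

**Proof.** In a wire word, the tag letters form runs of length at most 3, and different runs are separated by at least $k-1$ plain letters. So a window meets at most one run. For two windows, the positions at which both have plain letters therefore form at most three intervals, of total length at least $k-6$.

(i) Concatenate all cores and all private words into a word $Q$, of length at most $2^r$. Take a binary de Bruijn word of order $r$, that is, a word in which each binary word of length $r$ occurs exactly once. It can be computed from an Eulerian cycle in time polynomial in $2^r$. Define $h$ on the plain letters so that $h(Q)$ is a prefix of this word.

For any two windows, one of the three intervals has length at least $r$. On that interval both windows are substrings of $Q$. If their images agree, these substrings occupy the same place in $Q$. So $h$ is separating.

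(ii) Choose the images of the plain letters independently and uniformly. For each pair of windows $z,z'$ that have the same plain letter at no position, consider the event $h(z)=h(z')$. A coding that avoids all these events is separating.

To bound the probability of such an event, draw an arc from $z_i$ to $z'_i$ for every position $i$ at which both letters are plain. This gives at least $k-6$ arcs. All in-degrees and out-degrees are at most one, so any cycle of the underlying multigraph is directed and consists of letters common to $z$ and $z'$.

For a common plain letter, consider its position in $z'$ minus its position in $z$. This difference is the same for all common plain letters, because either the two windows lie in the same wire word or all these letters lie in one core. It is not zero, by the choice of the pair. Around a directed cycle, however, these differences would sum to zero. Hence the arcs form a forest, and the event has probability at most $p=2^{6-k}$.

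Each event involves at most $2k$ plain letters. Each plain letter lies in at most 12 wire words, and so in at most $12k$ windows. Each window takes part in at most $nL$ events. We may therefore take $D=24k^2nL$. Then
$$epD\le 2^{13-k}\,nL^3\le1,$$
and the local lemma applies. □

When $k$ is small compared with $L$, we can use a standard coding by blocks.

**Lemma 3.6** *Suppose that $L\ge5(2r+3)$, that $1\le k\le L/5$, and that every wire has at least 6 nodes. Then one can find in polynomial time $n$ distinct binary strings of length $L$ whose graph $G_k$ is an extension of $H$.*

**Proof.** Apply Lemma 3.3 with threshold 1 and length 4. All nonempty overlaps between different strings have length 1 or 2. Insert a new letter $\#$ in the middle of every string. An overlap containing $\#$ would have length 5, so the overlaps between different strings do not change.

At most $4n+1\le2^r$ letters are used. Number them by binary words $i_1\dots i_r$, and replace each letter by the block
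$$110\,i_10\,i_20\cdots i_r0,$$
padded on the right with zeros. The padded length is $B=\lfloor L/5\rfloor$, except for $\#$, where it is $L-4B\geq B$. The new strings have length $L$, and each old overlap gives an overlap of length at least $B\ge k$.

Conversely, a nonempty overlap of two new strings ends with 0 and is a prefix of a word that starts with 110. So it starts with 11. Since 11 occurs only at the beginning of a block, the overlap consists of whole blocks of the first string. No block is a prefix of another, so it comes from an overlap of the old strings. Thus the new strings are distinct and give the same graph. □

### 3.4 The hardness theorem

**Theorem 3.7** *There is an absolute constant $c>0$ with the following property. Fix $\varepsilon>0$. Let $k=k(n)$ and $L=L(n)$ be positive integers, computable in time polynomial in $n$, such that for all large $n$*
$$k+2\le L\le n^{O(1)}\qquad\text{and}\qquad\Phi=n(L-k)/L\ge n^\varepsilon .$$
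*Given $n$ distinct strings of length exactly $L$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}>c\Phi$ in each of the following cases:*

*(a) the alphabet is part of the input;*

*(b) the alphabet is binary and $L\ge16\log n$ for all large $n$;*

*(c) the alphabet is binary and $k\ge\log n+3\log L+13$ for all large $n$.*

*In (a) and (b) the reduction is deterministic. In (c) it is randomized, never errs, and runs in expected polynomial time. Statements (b) and (c) also hold for $\mathrm{MkCP}^r$, with input strings over $\{\mathrm A,\mathrm C\}$.*

**Proof.** Take a sparse formula with $m$ clauses, as in Lemma 3.1. Choose $n$ polynomial in $m$, larger than a suitable constant, such that $n^\varepsilon\ge324m$. Let $\varphi$ consist of $\lfloor\Phi/(324m)\rfloor$ copies of the formula on disjoint sets of variables. Its number $M$ of clauses satisfies
$$\Phi/648\le M\le\Phi/324 .$$

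The graph $H$ has at most $54M\le\Phi/6$ wires. Give each wire $\max\{6,\lceil4L/d\rceil\}\le6L/d$ nodes. This uses at most $\Phi L/d=n$ nodes. Lengthen one wire so that the total is exactly $n$.

We now construct strings whose graph is an extension of $H$.

- In case (a), use Lemma 3.3.
- In case (b), we have $r\le L/16+\log L+1$, and hence $L\ge15r+30$ for large $n$. If $k>L/5$, then $k\ge3r+6$, and we use Lemmas 3.3, 3.4 and 3.5(i). Otherwise we use Lemma 3.6.
- In case (c), use Lemmas 3.3, 3.4 and 3.5(ii).

If the formula is satisfiable, Lemma 3.2(i) gives $\mathrm{opt}=1$. If every assignment violates at least a fraction $\delta$ of its clauses, the same is true of $\varphi$. Lemma 3.2(ii) then gives
$$\mathrm{opt}\ge\delta M/16\ge\delta\Phi/10368 .$$
So we may take $c=\delta/11000$.

For $\mathrm{MkCP}^r$, write the binary strings with the letters A and C. Their reverse complements use only G and T, so no arc joins an input string and a reverse complement. In any cover, each path of reverse complements can be replaced by its mirror. Hence $\mathrm{opt}^r=\mathrm{opt}$. □

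**Remark.** Three special cases show how this extends the theorem of [FSW02].

- For each fixed $k$, part (a) gives hardness, with a gap linear in $n$, already for strings of length $k+2$. Strings of length $k+1$ give a polynomial problem.
- For each fixed $k$, part (b) gives a gap linear in $n$ for binary strings of length $\lceil16\log n\rceil$.
- Part (c) applies to $k=\lceil\log n+4\log\log n\rceil$ and $L=k+2$. This length is $(1+o(1))\log n$, and $n$ distinct binary strings of equal length need length at least $\log n$.

## 4 Approximation algorithms for MkCP and $\mathrm{MkCP}^r$

In this section the alphabet is arbitrary, the strings have length at most $L$, and $d=L-k\ge1$. Steiner nodes are allowed.

We start from a relaxation in which cycles are permitted at no cost. It corresponds to omitting the subtour constraints from the integer program of [FSW02]. We then bound the cost of removing the cycles. The relation between cycles and periodic words that we use is familiar from the analysis of superstrings by Blum, Jiang, Li, Tromp and Yannakakis [BJLTY94].

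Let $s_1,\dots,s_h$ be a directed cycle of $G_k(\mathcal C)$, with indices modulo $h$. For each $i$, fix $\ell_i\ge k$ such that $s_i$ overlaps $s_{i+1}$ by $\ell_i$. Let $w_i$ be the prefix of $s_i$ of length $|s_i|-\ell_i\le d$, and put $w=w_1\cdots w_h$.

The string $s_i$ is a prefix of $w_is_{i+1}$. So $w$ is nonempty, since otherwise all the $s_i$ would be equal. The *pattern* of the cycle is the two-way infinite word $\omega=\cdots www\cdots$, considered up to translation. The cycle is *short* if $|w|\le k/4$, and *long* otherwise. A long cycle has more than $k/(4d)$ nodes.

**Lemma 4.1** *Every string of a cycle occurs in its pattern. Any $k+1$ consecutive positions of the pattern lie within an occurrence of one of these strings.*

**Proof.** By iteration, $s_i$ is a prefix of $w_iw_{i+1}w_{i+2}\cdots$. So there are occurrences of the strings $s_i$, for $i\in\mathbb Z$, starting at positions $a_i$ with $a_{i+1}=a_i+|w_i|$. The $i$-th occurrence ends at $a_{i+1}+\ell_i-1$.

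Given a position $x$, take the largest $i$ with $a_i\le x$. Then $a_{i+1}\ge x+1$, so this occurrence contains $[x,x+k]$. □

**Lemma 4.2** *Let $S$ be the set of nodes of some short cycles with the same pattern. One can find in polynomial time a directed path within $S$ that contains all terminals of $S$.*

**Proof.** Let $\pi\le k/4$ be the least period of the pattern $\omega$. Each string in $S$ has length at least $k\geq\pi$. If it occurs at two positions, then translation by their difference preserves $\omega$. So the starting positions of its occurrences form exactly one residue class modulo $\pi$.

Let $S^*$ consist of the strings in $S$ that are not proper substrings of other strings in $S$. It contains all terminals of $S$. By the previous paragraph, every occurrence of a string of $S$ lies within an occurrence of a string of $S^*$. By Lemma 4.1, so do any $k+1$ consecutive positions.

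No occurrence of a string of $S^*$ contains another one. So ordering these occurrences by their first positions also orders them by their last positions. Let $[a,b]$ and $[a',b']$ be consecutive in this order. The interval $[a'-1,a'+k-1]$ lies within an occurrence that starts before $a'$, and that occurrence ends no later than $b$. Hence $b\ge a'+k-1$, and the first string overlaps the second by at least $k$.

The occurrences that start in $\pi$ consecutive positions list each string of $S^*$ once. This list is the required path. □

**Lemma 4.3** *If $s$ and $t$ lie on short cycles with different patterns, then their distance in the underlying undirected graph of $G_k(\mathcal C)$ is greater than $k/(2d)$.*

**Proof.** For each arc, at most $d$ letters of either string lie outside the overlap. Hence a substring of one of the two strings becomes a substring of the other after deleting at most $d$ letters from one end. Since $|s|\ge k$, an undirected path with $j\le k/(2d)$ arcs from $s$ to $t$ yields a common substring $z$ of length at least $k-jd\ge k/2$.

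Let $\pi,\pi'\le k/4$ be the least periods of the two patterns. The theorem of Fine and Wilf [FW65] implies that a word of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $g=\gcd(\pi,\pi')$. This applies to $z$. Both patterns are then repetitions of the first $g$ letters of $z$, a contradiction. □

**Theorem 4.4** *For $n$ strings of length at most $L$, where $L>k$, one can find in polynomial time a solution of MkCP with at most $2\,\mathrm{opt}+9\Phi$ contigs. For $\mathrm{MkCP}^r$ one can find a solution with at most $3\,\mathrm{opt}^r+13\Phi$ contigs.*

**Proof.** Consider first MkCP.

- **Step 1.** Form an undirected graph with two vertices $s^-,s^+$ for each string $s$. It has an edge $s^+t^-$ for each arc $(s,t)$, and an edge $s^-s^+$ for each Steiner node $s$. Choosing the latter edge means that $s$ is left unused. A matching that misses $2p$ vertices corresponds to $p$ paths and some cycles, all node-disjoint, that contain every terminal. So a maximum matching gives such a family with at most $\mathrm{opt}$ paths. Discard the cycles that contain no terminal.

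- **Step 2.** Delete one arc from each long cycle. This adds at most $4nd/k$ paths.

- **Step 3.** Group the short cycles by pattern, and replace each group by the path of Lemma 4.2.

The result is a cover. To bound the number of groups, choose a terminal in each group as its representative. Consider the components of the underlying undirected graph of $G_k(\mathcal C)$.

At most $\mathrm{opt}$ components contain a terminal. So at most $\mathrm{opt}$ representatives are the only representative in their component.

Around each of the other representatives, take the ball of radius $\lfloor k/(4d)\rfloor$. By Lemma 4.3 these balls are disjoint. Each contains the first $\lfloor k/(4d)\rfloor+1>k/(4d)$ nodes of a shortest path to another representative. So there are at most $4nd/k$ such representatives.

The number $N$ of paths in our cover therefore satisfies $N-2\,\mathrm{opt}\le8nd/k$. Also $N\le n$. Hence
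$$(N-2\,\mathrm{opt})\,L=(N-2\,\mathrm{opt})(k+d)\le8nd+nd,$$
which is the first bound.

For $\mathrm{MkCP}^r$, identify $s^+$ with $\bar s^{\,-}$ and $s^-$ with $\bar s^{\,+}$ in Step 1. An arc and its mirror then give the same edge. The graph need not be bipartite, but a maximum matching can still be found in polynomial time. Following strings and matching edges alternately, and orienting each string in the direction of travel, gives at most $\mathrm{opt}^r$ paths and some cycles. Together they use exactly one node of each terminal pair and at most one node of each Steiner pair.

Steps 2 and 3 introduce no new nodes, and Lemmas 4.1–4.3 apply without change. There are again at most $4nd/k$ long cycles. The graph now has $2n$ nodes, so there are at most $8nd/k$ balls. An optimal cover and its mirror contain all terminals, so at most $2\,\mathrm{opt}^r$ components contain a terminal. Thus $N-3\,\mathrm{opt}^r\le12nd/k$. Together with $N\le n$, this gives the second bound. □

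**Corollary 4.5** *Under the hypotheses of Theorem 3.7, the best approximation ratio achievable in polynomial time is $\Theta(n(L-k)/L)$. This assumes $\mathcal P\ne\mathcal{NP}$ in cases (a) and (b), and $\mathcal{ZPP}\neq\mathcal{NP}$ in case (c). In cases (b) and (c) the same holds for $\mathrm{MkCP}^r$.*

**Proof.** Theorem 4.4 gives a ratio of at most $3+13\Phi$. An algorithm with ratio at most $c\Phi$ would distinguish the two cases of Theorem 3.7. □

**Remark.** Unless $\mathcal P=\mathcal{NP}$, the constant 16 in Theorem 3.7(b) cannot be replaced by $1+o(1)$. To see this, fix $k$, and take binary strings of length exactly $L=(1+o(1))\log n$, so that $\Phi\sim n$. Put $j=\lfloor\log n-\log\log n\rfloor$.

After Step 1, fix an overlap word for each arc used. As long as two cycles use the same overlap word, merge them by exchanging the heads of the two arcs. At the end, fewer than $2^j$ cycles use an overlap shorter than $j$. Fewer than $2^j$ cycles have $|w|<j$, because $w$ determines $s_1$. Every other cycle has at least $j/(L-j)$ nodes. Opening all cycles therefore gives at most
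$$\mathrm{opt}+2^{j+1}+n(L-j)/j=\mathrm{opt}+o(n)$$
paths.

## 5 Conclusions and open problems

In the range of Theorem 3.7, the approximability of MkCP is determined, up to a constant factor, by the number of fragments and the fraction of each fragment that may lie outside an overlap.

Two ranges remain open. The first consists of binary strings with $L<16\log n$ and with $k$ below the bound of Theorem 3.7(c). The last remark shows that the answer there is not always $\Theta(\Phi)$. The second is $\Phi=n^{o(1)}$, where our algorithm applies but our reduction is no longer polynomial. It would also be of interest to find corresponding bounds when overlaps may contain errors.
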